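# The Price of Searching Only Diagonal-Defined Rectangles in Nonparametric Change Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— The problem of comparing two samples on axis-aligned rectangles is considered when the search is limited to rectangles with sample points at two opposite corners. We determine the order of the worst-case loss of this heuristic in the plane, with no assumption on the data. The relative $\mathcal A$-distance is preserved within a constant factor. The $\mathcal A$-distance is preserved within a factor logarithmic in the sample size, and the logarithm is necessary. Distribution-free error exponents follow. In three or more dimensions the loss is shown to be unbounded for the first distance and polynomial for the second.**

***Index Terms*— Nonparametric change detection, scan statistics, geometric discrepancy.**

## I. Introduction

Suppose that a fusion center receives two lists of locations of alarmed sensors and looks for a rectangle on which the lists disagree. With $n$ points in each list, there can be on the order of $n^4$ different rectangles to compare. He, Ben-David and Tong [1] proposed to examine only the $O(n^2)$ rectangles having sample points at both ends of a diagonal. They called this heuristic SDR, and argued that its loss disappears in the limit if every disk has positive probability.

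That argument gives no bound at a finite sample size, and it excludes sensors placed along roads or fences. On such data a rectangle may have no sample point near any corner, and no diagonal-defined rectangle need resemble it. We therefore ask: *how large a change can be hidden from all diagonal-defined rectangles at once?*

### A. Summary of Results

In the plane, the two distances of [1] behave differently. For the relative $\mathcal A$-distance, SDR always attains at least $1/29$ of the value of the complete search. For the $\mathcal A$-distance, the worst-case ratio is $\Theta(\log n)$. Consequently, at threshold $\epsilon$, the smallest change that SDR is guaranteed to detect has order $\epsilon\log(1/\epsilon)$, compared with $\epsilon$ for the complete search.

These guarantees are special to rectangles in the plane. The companion heuristic of [1], which uses sample-centered disks, can lose a factor of order $n$. In three dimensions SDR can lose a factor of order $\sqrt n$ in $\mathcal A$-distance and an unbounded factor in relative $\mathcal A$-distance. A weaker guarantee of Hölder type survives in every dimension. Table I collects the bounds.

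### B. Related Work and Organization

The closest statistical precedent is the test of Fasano and Franceschini [2], which restricts Peacock's quadrants [3] to those with a sample point as apex. Jacobs, Namjoo and Phillips [4] showed that this statistic is unstable under the insertion of one point. Walther [5] and Matheny and Phillips [6] built small search families that approximate rectangles in measure. The diagonal-defined family has no such approximation property. The planar $\mathcal A$-distance can now be computed exactly in quadratic time [7], so our concern is what the restricted family can see, rather than running time.

On the geometric side, Bárány and Lehel [8] proved that a finite set in $\mathbb R^D$ is covered by a bounded number of boxes spanned by pairs of its points. Pálvölgyi and Gyárfás [9] improved the bound. Such a cover does not control a *difference* of two measures, because the boxes overlap and signs cancel. Our results show that an exact signed representation in the plane needs $\Theta(\log n)$ rectangles in the worst case.

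Two classical ideas enter our examples. Quadratic irrationals and the accumulation of discrepancy over scales are standard in discrepancy theory [10]. The stopped martingale in Appendix E is an adaptation of Kahane's constructions of smooth measures and sets [11].

Section II fixes the notation and Section III states the planar theorems. Section IV contains the underlying constructions, and Section V treats higher dimensions. The theorems are proved in the Appendix.

## II. The Problem Statement

### A. The Model

Let $S_1,S_2$ be lists of $n$ points each in $\mathbb R^D$, with repetitions allowed. We take $D=2$ until Section V. Let $X$ be the set of locations that occur, and let $S_i(A)$ be the fraction of $S_i$ lying in $A$. Put
$$\mu(A)=S_1(A)-S_2(A),\qquad \nu(A)=\tfrac12\big(S_1(A)+S_2(A)\big),$$
so that $|\mu(A)|\le2\nu(A)$.

Let $\mathcal A$ be the class of closed axis-aligned rectangles (boxes if $D>2$), and let $[p,q]$ be the smallest one containing $p$ and $q$. The diagonal-defined class is
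$$\mathcal H=\{[p,q]:p,q\in X\}.$$
As in [1], the case $p=q$ is included.

### B. Distance Measures

For a class $\mathcal C$ of sets, the empirical distance and relative distance of [1] are
$$d_{\mathcal C}=\max_{A\in\mathcal C}|\mu(A)|,\qquad \phi_{\mathcal C}=\max_{A\in\mathcal C}\frac{|\mu(A)|}{\sqrt{\nu(A)}},$$
with $0/0=0$. For distributions $P_1,P_2$, the corresponding suprema are written $d_{\mathcal A}(P_1,P_2)$ and $\phi_{\mathcal A}(P_1,P_2)$.

### C. Detection

In statements about error probabilities, $S_1$ and $S_2$ are independent i.i.d. samples from $P_1$ and $P_2$. The detector SDR$(d)$ declares a change if $d_{\mathcal H}>\epsilon$, and SDR$(\phi)$ does so if $\phi_{\mathcal H}>\epsilon$. Since $\mathcal H\subset\mathcal A$, every false alarm bound for the complete search also holds for SDR. Only the miss probability $P_M$ is in question.

## III. Performance Guarantee

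Define $g(t)=t\,(13+8\log_2(1/t))$ and $g(0)=0$. This function is increasing on $[0,1]$.

*Theorem 3.1 (Upper Bounds):* For all samples in the plane,
$$\phi_{\mathcal A}\le29\,\phi_{\mathcal H},\qquad d_{\mathcal A}\le g(d_{\mathcal H})\le(13+8\log_2n)\,d_{\mathcal H}.$$

*Proof:* See Appendix A.

*Theorem 3.2 (Sharpness):* For every $n\ge256$ there are samples in the plane with
$$d_{\mathcal H}\le\frac{36}{n},\qquad d_{\mathcal A}\ge\frac{\frac14\log_2n-2}{n}.$$

*Proof:* See Appendix B.

*Theorem 3.3 (Error Exponents):* Let $P_1,P_2$ be any distributions on the plane and let $0<\epsilon<1$.

(i) If $d_{\mathcal A}(P_1,P_2)>g(\epsilon)$, then SDR$(d)$ satisfies
$$P_M\le e^{-n[d_{\mathcal A}(P_1,P_2)-g(\epsilon)]^2}.$$

(ii) If $\phi_{\mathcal A}(P_1,P_2)>29\epsilon$, then SDR$(\phi)$ satisfies
$$P_M\le16(2n+1)^4e^{-n[\phi_{\mathcal A}(P_1,P_2)-29\epsilon]^2/16}.$$

(iii) There are absolute constants $c,C>0$ such that, for every small enough $\epsilon$, some pair with $d_{\mathcal A}(P_1,P_2)\ge c\,\epsilon\log(1/\epsilon)$ forces SDR$(d)$ to have
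$$P_M\ge1-C\epsilon^{-2}e^{-n\epsilon^2/4}\quad\text{for all }n.$$

*Proof:* See Appendix C.

We make two comments. First, assuming that every disk has positive probability does not remove the logarithm at a given $n$. Mixing a common distribution of full support into the pair in (iii), with weight $\eta$, changes $P_M$ by at most $2n\eta$.

Second, Theorem 3.2 has a purely geometric consequence. If $\mathbf 1_A=\sum_j\lambda_j\mathbf 1_{B_j}$ on $X$ with all $B_j\in\mathcal H$, then $|\mu(A)|\le d_{\mathcal H}\sum_j|\lambda_j|$. Some rectangles therefore require $\sum_j|\lambda_j|=\Omega(\log n)$. Iterating Proposition 4.1 below shows that $O(\log n)$ terms with coefficients $\pm1$ always suffice.

## IV. Constructions

### A. Decomposing a Rectangle

A *trace* is a set $X\cap A$ with $A\in\mathcal A$. Cutting a trace by an open or closed axis-parallel half-plane gives another trace. Call a trace *diagonal* if it is the trace of a member of $\mathcal H$, and *anchored* if it contains a corner of its own bounding rectangle. The empty set counts as both. A trace contained in an axis-parallel line is diagonal.

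*Proposition 4.1:*

(i) Every trace $Y$ satisfies $\mathbf 1_Y=\mathbf 1_{Y'}+\mathbf 1_{Y''}-\mathbf 1_E$, where $Y',Y''\subseteq Y$ are anchored and $E\subseteq Y$ is diagonal.

(ii) Every anchored trace $Y$ satisfies
$$\mathbf 1_Y=\mathbf 1_{B_1}+\mathbf 1_{B_2}-\mathbf 1_{E_1}-\mathbf 1_{E_2}+\mathbf 1_U,\tag{1}$$
where $B_1,B_2,E_1,E_2\subseteq Y$ are diagonal, $U\subseteq Y$ is anchored, and $\nu(U)\le\nu(Y)/2$.

*Proof:* Assume $Y\ne\emptyset$. For (i), draw the horizontal line through a leftmost point of $Y$. Intersect $Y$ with the two closed half-planes and with the line.

For (ii), reflect so that the lower left corner $p$ of the bounding rectangle is in $Y$. If the upper right corner is also in $Y$, take $B_1=Y$ and the other sets empty. Otherwise let $q=(q_1,q_2)$ be a highest point of $Y$ and $r=(r_1,r_2)$ a rightmost point. Then $q_1<r_1$ and $r_2<q_2$. Define the following subsets of $Y$:
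$$B_1=\{x\le q_1\},\quad B_2=\{x\ge q_1,\ y\ge r_2\},\quad U=\{x>q_1,\ y\le r_2\},$$
$$E_1=\{x=q_1,\ y\ge r_2\},\quad E_2=\{x>q_1,\ y=r_2\}.$$
They satisfy (1). The sets $B_1$ and $B_2$ are the traces of $[p,q]$ and $[q,r]$, the sets $E_i$ lie on lines, and $U$ is anchored at $r$.

Exchanging the two axes gives a second identity of the form (1), with remainder $V=\{y>r_2,\ x\le q_1\}$. Since $U$ and $V$ are disjoint, one of them has measure at most $\nu(Y)/2$. ■

### B. A Change Hidden on a Lattice

We superpose $m$ signed patterns, each of which cancels exactly on rectangles spanned by lattice points.

Let $u=(7+3\sqrt5)/2$. Then $u+u^{-1}=7$, and both $u$ and $\tau=u-u^{-1}$ lie in $(6,7)$. Let $\Lambda$ be the lattice generated by $(1,1)$ and $(u,u^{-1})$. The map $T(x,y)=(ux,y/u)$ carries $\Lambda$ onto itself, so $(u^l,u^{-l})\in\Lambda$ for every integer $l$.

The product of the coordinates of $a(1,1)+b(u,u^{-1})$ is $a^2+7ab+b^2$, which is a nonzero integer unless $a=b=0$. Thus a rectangle of area less than $1$ contains at most one lattice point. By subdivision,
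$$|\Lambda\cap A|\le\operatorname{area}(A)+1\qquad(A\in\mathcal A).\tag{2}$$

With $\delta_z$ the unit mass at $z$, define
$$\sigma_l=\sum_{z\in\Lambda}\big(\delta_{z+(u^l,0)}-\delta_{z-(u^l,0)}\big)=\sum_{z\in\Lambda}\big(\delta_{z-(0,u^{-l})}-\delta_{z+(0,u^{-l})}\big),\tag{3}$$
and
$$\sigma=\sum_{l=0}^{m-1}(-1)^l\sigma_l .$$
The two sums in (3) agree because $(u^l,u^{-l})\in\Lambda$. The $2m$ cosets that occur are distinct, since $\Lambda$ has no nonzero horizontal vector. Every atom of $\sigma$ therefore has mass $\pm1$ and a well-defined *level* $l$.

*Proposition 4.2:* If $p,q$ are atoms of $\sigma$, then $|\sigma([p,q])|\le36$.

*Proof:* For an interval $I$ of levels, put $\sigma_I=\sum_{l\in I}(-1)^l\sigma_l$. If $z,z'\in\Lambda$, the reflection $w\mapsto z+z'-w$ preserves $[z,z']$ and reverses the sign of $\sigma_I$. Hence
$$\sigma_I([z,z'])=0.\tag{4}$$

Let $p$ have level $i$, and suppose that $I\subset[i,\infty)$ or $I\subset[0,i]$. We claim that some $z\in\Lambda$ satisfies
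$$|\sigma_I([p,v])-\sigma_I([z,v])|\le6\quad\text{for every }v\in\mathbb R^2.\tag{5}$$

Suppose first that $I\subset[i,\infty)$, and take $z=p\pm(u^i,0)\in\Lambda$. The difference of the two indicators has the form $\psi(x)\mathbf 1_J(y)$. Here $J$ is an interval, $|\psi|\le1$, and $\psi$ vanishes outside a closed interval $E$ of length $u^i$.

By the second sum in (3), $\sigma_I$ consists of one vertical column of atoms for each $w=(w_1,w_2)\in\Lambda$. This column lies within $u^{-i}$ of $w$, has total mass zero, and has alternating signs from bottom to top. It therefore contributes at most $1$ in absolute value to the difference. It contributes nothing unless $w_1\in E$ and $w_2$ is within $u^{-i}$ of an endpoint of $J$. Such points $w$ lie in two rectangles of area $2$, so by (2) there are at most six of them.

If $I\subset[0,i]$, take $z=p\pm(0,u^{-i})\in\Lambda$. The same argument applies to the horizontal rows given by the first sum in (3), which lie within $u^i$ of their centers. This proves (5).

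Now let $p,q$ have levels $i\le j$. Split the levels into the three intervals $l<i$, $i\le l<j$ and $l\ge j$. On each of them, two applications of (5) followed by (4) give $|\sigma_I([p,q])|\le12$. ■

*Proposition 4.3:* There are $0<x<7u^{m-1}$ and $0<y<7$ with $\sigma((0,x]\times(0,y])=m$.

*Proof:* We first evaluate $\sigma_0$. Its positive atoms form $\Lambda+(1,0)$ and its negative atoms form $\Lambda+(0,1)$. Pair $z+(1,0)$ with $z+(0,1)$, where $z=(a+bu,\,a+b/u)$. For fixed $b$, the sum over $a$ of the masses that these pairs give to $(-\infty,x]\times(-\infty,y]$ is
$$G_b(x,y)=\operatorname{sgn}\big(\lfloor x-bu\rfloor-\lfloor y-b/u\rfloor\big).$$
This equals $\operatorname{sgn}((x-y)/\tau-b)$ when $|x-y-b\tau|\ge1$, and also when $x=y=0$.

Put $s=x/\tau$ and $t=y/\tau$. Suppose that $s$, $t$ and $s-t$ are all at distance at least $1/5$ from the integers. Inclusion–exclusion gives
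$$\sigma_0((0,x]\times(0,y])=\sum_b\big[\operatorname{sgn}(s-t-b)-\operatorname{sgn}(s-b)-\operatorname{sgn}(-t-b)+\operatorname{sgn}(-b)\big].$$
For large $B$ we have $\sum_{|b|\le B}\operatorname{sgn}(r-b)=\lfloor r\rfloor+\lceil r\rceil$. With braces denoting fractional parts, it follows that
$$\sigma_0((0,x]\times(0,y])=2\big(\lfloor s-t\rfloor-\lfloor s\rfloor+\lfloor t\rfloor\big)+1=\operatorname{sgn}(\{s\}-\{t\}).\tag{6}$$

Let $I_-=[1/5,2/5]$ and $I_+=[3/5,4/5]$. Multiplication by $u$ turns an interval of length $1/5$ into one of length more than $6/5$, which contains integer translates of both $I_-$ and $I_+$. Using nested intervals, we may therefore choose $t$ and $u^{-(m-1)}s$ in $(0,1)$ so that, for $0\le l<m$,
$$\big(\{u^{-l}s\},\{u^lt\}\big)\in\begin{cases}I_+\times I_-,&l\text{ even},\\ I_-\times I_+,&l\text{ odd}.\end{cases}$$
The measure $\sigma_l$ is the image of $\sigma_0$ under $T^l$. So (6) gives $\sigma_l((0,x]\times(0,y])=(-1)^l$ for every $l$. ■

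### C. Sample-Centered Disks

The other heuristic of [1] has no comparable guarantee.

*Proposition 4.4:* Let $S_1=\{(i,\frac12)\}_{i=1}^n$ and $S_2=\{(i,0)\}_{i=1}^n$. Over all disks, $d=1$ and $\phi=\sqrt2$. Over disks centered at sample points, $d\le2/n$ and $\phi\le2/\sqrt n$.

*Proof:* A large disk contains $S_1$ and avoids $S_2$. A sample-centered disk of radius $\rho$ separates the two points at horizontal offset $j$ only if $j^2\le\rho^2<j^2+\frac14$. This holds for at most two integers $j$. Finally, $|\mu|/\sqrt\nu\le\sqrt{2|\mu|}$. ■

## V. Extension to Higher Dimensions

If each report also carries a time or a measured value, the data lie in $\mathbb R^D$ with $D\ge3$. The class $\mathcal H$ still has only $O(n^2)$ members, and a distribution-free guarantee persists.

*Theorem 5.1:* For every $D$ there is $\kappa_D>0$ such that all samples in $\mathbb R^D$ satisfy $d_{\mathcal A}\le4\,d_{\mathcal H}^{\kappa_D}$. In particular, $d_{\mathcal A}\le4n^{1-\kappa_D}d_{\mathcal H}$.

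*Proof:* See Appendix D.

Both planar bounds, however, fail.

*Theorem 5.2:* Each of the following occurs for arbitrarily large $n$, with an absolute constant $c>0$:

(i) for $D\ge3$, $\ d_{\mathcal H}\le2/n$ and $d_{\mathcal A}\ge1/\sqrt{2n}$;

(ii) for $D\ge3$, $\ \phi_{\mathcal A}\ge c\sqrt{\log n/\log\log n}\;\phi_{\mathcal H}>0$;

(iii) for $D\ge4$, $\ \phi_{\mathcal A}\ge c\,n^{1/6}\phi_{\mathcal H}>0$.

*Proof:* See Appendix E.

Parts (i) and (ii) use one family of surfaces. Let $L$ be a positive even integer. Let $\alpha:\mathbb Z\to\mathbb Z$ have increments $\omega_k=\alpha(k)-\alpha(k-1)\in\{0,1\}$, with $\alpha(0)=0$ and $\alpha(\pm L)=\pm L/2$. Put
$$h(a,b)=a-\alpha(a-b),\qquad\chi(a,b)=\omega_{a-b+1}-\omega_{a-b}.$$
Then $h(a,b)-h(a-1,b)=1-\omega_{a-b}$ and $h(a,b+1)-h(a,b)=\omega_{a-b}$. Hence $h$ is nondecreasing in each variable, and
$$\chi(a,b)=2h(a,b)-h(a-1,b)-h(a+1,b)=2h(a,b)-h(a,b-1)-h(a,b+1).\tag{7}$$
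Let $\Sigma=\{(a,b,h(a,b)):1\le a,b\le L\}$, and write $\chi(B)$ for the sum of $\chi$ over $\Sigma\cap B$. Finally, set
$$\Delta_{s,t}\alpha(k)=\alpha(k+s+t)-\alpha(k+s)-\alpha(k+t)+\alpha(k).$$

*Proposition 5.3:* We have $\chi(\Sigma)=0$, and some box $B^*$ has $|\chi(B^*)|=L/2$. For $p,q\in\Sigma$, either $|\chi([p,q])|\le2$, or there are integers $k$ and $1\le s,t\le L$ with $|\Sigma\cap[p,q]|=st$ and $\chi([p,q])=\Delta_{s,t}\alpha(k)$.

*Proof:* Consider the grid $[a_0,a_1]\times[b_0,b_1]$, with $s$ columns and $t$ rows. The sum of $\chi$ over it telescopes to $\Delta_{s,t}\alpha(a_0-b_1-1)$. In particular, $\chi(\Sigma)=\alpha(L)+\alpha(-L)=0$.

Let $B^*$ contain exactly the points of $\Sigma$ of height at most $L/2$. Row $b$ meets $B^*$ if and only if $h(1,b)\le L/2$, and we always have $h(L+1,b)>L/2$. By (7), such a row contributes
$$h(1,b)-h(0,b)-1=h(1,b)-h(1,b+1).$$
Since $h(1,1)=1$ and $h(1,L+1)=L/2+1$, these contributions add up to $-L/2$.

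Now let $p=(a,b,c)$ and $q=(a',b',c')$. If $(a-a')(b-b')\ge0$, monotonicity makes the height constraint of $[p,q]$ redundant, and the grid formula applies. Otherwise we may assume $a<a'$ and $b>b'$. We sum over one height $e$ at a time.

Suppose $c<e<c'$. For each $y\in[b',b]$ we have $h(a,y)<e<h(a',y)$. The whole interval $\{x:h(x,y)=e\}$ thus lies between $a$ and $a'$, and by (7) its sum is $1-1=0$. If $c'<e<c$, the same argument applies to columns.

Only the heights $c$ and $c'$ remain. The points of height $e$ project to $(e+\alpha(k),\,e+\alpha(k)-k)$, $k\in\mathbb Z$. Both coordinates are monotone in $k$, so a box selects an interval of values of $k$. The sum of $\omega_{k+1}-\omega_k$ over an interval is at most $1$ in absolute value. ■

## VI. Conclusion

We have compared the search in diagonal-defined rectangles with the complete search on arbitrary data. Table I lists the results.

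TABLE I. Worst-Case Loss of SDR

| Dimension | $d_{\mathcal A}/d_{\mathcal H}$ | $\phi_{\mathcal A}/\phi_{\mathcal H}$ |
|---|---|---|
| $2$ | $\Theta(\log n)$ | at most $29$ |
| $3$ | $\Omega(n^{1/2})$, $O(n^{1-\kappa_3})$ | unbounded |
| $D\ge4$ | $\Omega(n^{1/2})$, $O(n^{1-\kappa_D})$ | $\Omega(n^{1/6})$ |

The planar orders are exact, but the constants have not been optimized, and Theorem 3.2 is informative only for very large $n$. For $D\ge3$ we have not determined the best exponent $\kappa_D$. Theorem 5.2 shows that it is at most $1/2$, while our proof gives a value that is doubly exponentially small in $D$.

## Appendix

### A. Proof of Theorem 3.1

Let $Y$ be a trace. Apply Proposition 4.1(i), and then apply (ii) $k$ times in succession to each of the two anchored traces. This expresses $\mathbf 1_Y$ as a signed sum of

- one diagonal trace of measure at most $\nu(Y)$;
- for each $0\le j<k$, eight diagonal traces of measure at most $2^{-j}\nu(Y)$;
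- two remainders of measure at most $2^{-k}\nu(Y)$.

Letting $k\to\infty$ gives
$$|\mu(Y)|\le\Big(1+8\sum_{j\ge0}2^{-j/2}\Big)\phi_{\mathcal H}\sqrt{\nu(Y)}\le29\,\phi_{\mathcal H}\sqrt{\nu(Y)}.$$

The same decomposition gives $|\mu(Y)|\le(8k+1)d_{\mathcal H}+4\cdot2^{-k}$. If $d_{\mathcal H}=0$, let $k\to\infty$. Otherwise take $k=\lceil\log_2(1/d_{\mathcal H})\rceil$ to obtain $|\mu(Y)|\le g(d_{\mathcal H})$. A nonzero $d_{\mathcal H}$ is at least $1/n$, which yields the last inequality. ■

### B. Proof of Theorem 3.2

Take $m=\lfloor\frac14\log_2n\rfloor-1\ge1$ and $W=[-7u^{m-1},7u^{m-1}]\times[-7,7]$. Put the positive atoms of $\sigma$ lying in $W$ into $S_1$, and the negative ones into $S_2$. Reflection in the origin exchanges the two sets. By (2), their common size is at most
$$m(196u^{m-1}+1)\le16^{m+1}\le n.$$
Pad both lists to length $n$ with copies of one and the same point of $S_1$. This adds no member to $\mathcal H$, and $n\mu=\sigma$ on $W$.

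Proposition 4.2 gives $d_{\mathcal H}\le36/n$. The half-open rectangle of Proposition 4.3 lies in $W$ and has the same trace as a closed rectangle. Hence $d_{\mathcal A}\ge m/n$. ■

### C. Proof of Theorem 3.3

For a fixed set $A$, the variable $\mu(A)$ is a sum of $2n$ independent terms, each with range $1/n$. By Hoeffding's inequality [12], it exceeds its mean $P_1(A)-P_2(A)$ by at least $t$ with probability at most $e^{-nt^2}$. The lower tail obeys the same bound.

(i) By Theorem 3.1, a miss implies $|\mu(A)|\le g(\epsilon)$ for every $A\in\mathcal A$. Apply the tail bound to rectangles for which $|P_1(A)-P_2(A)|$ approaches $d_{\mathcal A}(P_1,P_2)$.

(ii) A miss implies $\phi_{\mathcal A}\le29\epsilon$. The class $\mathcal A$ has VC-dimension $4$, so [1, Theorem 3.1] states that
$$\Pr\{\phi_{\mathcal A}\le t\}\le16(2n+1)^4e^{-n[\phi_{\mathcal A}(P_1,P_2)-t]^2/16}$$
for $0<t<\phi_{\mathcal A}(P_1,P_2)$. Take $t=29\epsilon$.

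(iii) Let $P_1,P_2$ be the empirical measures of the samples of size $N=\lceil72/\epsilon\rceil$ given by Theorem 3.2. Their $\mathcal A$-distance is at least $c\,\epsilon\log(1/\epsilon)$ for small $\epsilon$. Their supports span at most $4N^2$ rectangles, and $|P_1-P_2|\le\epsilon/2$ on each. SDR examines no other rectangle, so it declares a change with probability at most $8N^2e^{-n\epsilon^2/4}$. ■

### D. Proof of Theorem 5.1

Among any $r=2^{2^{D-1}}+1$ points of $\mathbb R^D$, repetitions allowed, one lies in the box spanned by two others. This fact is attributed to de Bruijn (see [9]). It follows by sorting on one coordinate and applying the Erdős–Szekeres theorem on monotone subsequences to each of the others.

Let $Y$ be a nonempty trace and put $\gamma=r^{-3}$. Draw $r$ independent points from $\nu$ conditioned on $Y$. By symmetry and the union bound, the third lies in the box of the first two with probability at least $\gamma$. Hence some $p,q\in Y$ satisfy $\nu([p,q])\ge\gamma\nu(Y)$.

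The set $Y\setminus[p,q]$ splits into $2D$ disjoint traces, according to the first coordinate in which a point leaves the box and the side on which it leaves. Repeat the construction in each of them. After $k$ rounds, at most $(2D)^k$ disjoint diagonal traces have been removed, and the rest has measure at most $e^{-\gamma k}$. Thus
$$|\mu(Y)|\le(2D)^kd_{\mathcal H}+2e^{-\gamma k}.$$
If $d_{\mathcal H}=0$, let $k\to\infty$. Otherwise take $k=\lfloor\ln(1/d_{\mathcal H})/(2\ln(2D))\rfloor$ and $\kappa_D=\gamma/(2\ln(2D))$. The right side is then at most $d_{\mathcal H}^{1/2}+2e^{\gamma}d_{\mathcal H}^{\kappa_D}\le4d_{\mathcal H}^{\kappa_D}$. The second assertion follows from $d_{\mathcal H}\ge1/n$. ■

### E. Proof of Theorem 5.2

Appending zero coordinates changes none of the distances, so we treat the smallest $D$ in each part.

*Part (i).* Take $\alpha(k)=\lfloor k/2\rfloor$. Then $\chi=\pm1$ everywhere and $|\Delta_{s,t}\alpha|\le1$. Let $S_1$ and $S_2$ be the points of $\Sigma$ with $\chi=1$ and $\chi=-1$, so that $n=L^2/2$. Proposition 5.3 gives both bounds.

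*Part (ii).* We choose $\alpha$ so that $\chi$ is rarely zero's opposite, that is, nonzero on only a small fraction of $\Sigma$, while second differences stay small. Let $K\ge4$ be a power of two, $m=K^2\log_2K$ and $L=4^m$.

Define $L$-periodic functions $F_0,\dots,F_m:\mathbb R\to\{0,\dots,K\}$, where $F_i$ is constant on the cells of the grid of mesh $\ell_i=4^{-i}L$. Start from $F_0=K/2$. A cell with value $0$ or $K$ is *frozen* and keeps its value. In each half of any other cell, the outer quarter gains $1$ if the neighboring cell on that side has at least the same value, and loses $1$ otherwise. The inner quarter changes by the opposite amount.

Neighboring cells always differ by at most $2$. This is clear for quarters of one cell. Across an old boundary, equal values remain equal, and unequal values each step toward the other unless frozen.

At a uniformly random point of $[0,L)$, the sequence $F_i$ is a simple random walk absorbed at $0$ and $K$. Its expected absorption time from any state is at most $K^2/4$. It therefore survives $K^2/2$ further steps with probability at most $1/2$. Hence at most a fraction $K^{-2}$ of the unit cells of $F_m$ are unfrozen.

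Let $\Phi_i(x)=K^{-1}\int_0^xF_i$ and $\alpha(k)=\lfloor\Phi_m(k)\rfloor$. This function meets the requirements of Section V. If the cell $(k-1,k)$ is frozen, then $\omega_k$ is the value of $F_m/K$ there. Adjacent frozen cells agree because $K>2$. Consequently $\chi\ne0$ at no more than $2L^2/K^2$ points of $\Sigma$.

Given $1\le s\le t\le L$, choose $i$ with $\ell_i\le\sqrt{st}<4\ell_i$. Since $|\Phi_{j+1}-\Phi_j|\le\ell_{j+1}/K$, we have $|\Phi_m-\Phi_i|\le\ell_i/(3K)$. The bound on neighboring cells gives
$$|\Delta_{s,t}\Phi_i|\le\frac{2s\lceil t/\ell_i\rceil}{K}\le\frac{4st}{K\ell_i}\le\frac{16\sqrt{st}}K.$$
Allowing for rounding, and using the symmetry in $s$ and $t$, we obtain
$$|\Delta_{s,t}\alpha|\le2+18\sqrt{st}/K\qquad(1\le s,t\le L).\tag{8}$$

Put every point of $\Sigma$ once into both samples. Add $K^2$ further copies of each point with $\chi=1$ to $S_1$, and of each point with $\chi=-1$ to $S_2$. The samples have a common size $n\in[L^2,2L^2]$, and $n\mu(B)=K^2\chi(B)$. Moreover $n\nu(B)\ge|\Sigma\cap B|$, and $n\nu(B)\ge K^2/2$ whenever $\chi(B)\ne0$. Proposition 5.3 and (8) now give
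$$\sqrt n\,\phi_{\mathcal H}\le2\sqrt2K+18K\le21K,\qquad \sqrt n\,\phi_{\mathcal A}\ge\frac{K^2L}{2\sqrt n}\ge\frac{K^2}3.$$
The ratio is at least $K/63$, and $\log n=\Theta(K^2\log K)$.

*Part (iii).* In the grid $\{0,\dots,3k\}^3\times\{0,\dots,3k+1\}$, let $S_1$ and $S_2$ consist of the points with coordinate sum $6k$ and $6k+1$. By central symmetry they have the same size, and $n=\Theta(k^3)$.

Let $[p,q]\in\mathcal H$ have $s_1\le s_2\le s_3\le s_4$ integer points along its sides. Let $N(t)$ count its integer points with coordinate sum $t$. Up to a power of $z$, the generating function of $N$ is
$$\prod_{i=1}^4(1+z+\dots+z^{s_i-1}).$$
So $N$ is symmetric and unimodal about the average of the coordinate sums of $p$ and $q$. If $p$ and $q$ come from different samples, this gives $\mu([p,q])=0$.

If both have coordinate sum $t$, then $n|\mu([p,q])|$ is half the absolute value of the second difference of $N$ at $t$. Multiplying the generating function by $(1-z)^2$ gives $(1-z^{s_3})(1-z^{s_4})$ times a polynomial with coefficients in $[0,s_1]$. Hence $n|\mu([p,q])|\le s_1$. Unimodality gives
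$$N(t)\ge\frac{s_1s_2s_3s_4}{4s_4}\ge\frac{s_1^2}{4},$$
and therefore $\sqrt n\,\phi_{\mathcal H}\le\sqrt8$.

The box $[0,2k]^4$ contains $\binom{2k+3}3$ points of $S_1$ and $\binom{2k+2}3$ points of $S_2$. Thus $\sqrt n\,\phi_{\mathcal A}=\Omega(\sqrt k)=\Omega(n^{1/6})$. In parts (ii) and (iii), singletons show that $\phi_{\mathcal H}>0$. ■
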